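# From rounded psd inequalities to gap inequalities: the exact exponent of polyhedral approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Letchford and Sørensen proved that finitely many rounded psd inequalities for the max-cut problem imply all the others. We determine how much of this finiteness survives for the larger class of gap inequalities. For every sufficiently large fixed order $n$, an outer polyhedral $\varepsilon$-approximation of the gap relaxation, in the original variables, needs $\Theta(\varepsilon^{-(n-3)/2})$ facets. For the same orders, the rounded psd inequalities and the inequalities of gap at most $k$ define a polytope whose approximation error is $\Theta(k^{-2})$. The upper bounds hold for all $n\ge3$, as does an exact second-order cone formulation with auxiliary variables. The lower bounds come from an $(n-3)$-parameter family of inequalities, each tight at only three cuts.

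**Keywords** Polyhedral combinatorics · Max-cut problem · Gap inequalities · Polyhedral approximation

**Mathematics Subject Classification** 90C22 · 90C57 · 52A27

## 1 Introduction

The *gap* of a vector $b\in\mathbb R^n$ is
$$\gamma(b)=\min\{|b\cdot x| : x\in\{\pm1\}^n\}.$$
The cuts of $K_n$ correspond to the matrices $xx^T$ with $x\in\{\pm1\}^n$. We work in the affine space of symmetric matrices with unit diagonal, and write $X[b]$ for $b^TXb$. Every cut matrix satisfies:

- the *rounded psd* inequalities $X[b]\ge1$, for $b\in\mathbb Z^n$ with odd coordinate sum;
- the *gap* inequalities $X[b]\ge\gamma(b)^2$, for $b\in\mathbb Z^n$, due to Laurent and Poljak [11].

Let $R_n$ and $G_n$ be the convex sets defined by these two classes, so that $G_n\subseteq R_n$.

Letchford and Sørensen [12, Corollary 4] showed that $R_n$ is a polytope, described by finitely many of its defining inequalities. This settled a question of Avis and Umemoto [2], using the polyhedrality of the hypermetric cone [5]. The facets of $R_n$ have since been listed for $n\le8$ [4].

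Much less is known about $G_n$. The closest earlier work is that of Galli, Kaparis and Letchford [8]. They gave a finite separation algorithm, showed that gaps greater than one are needed unless $\mathcal{NP}=\text{co-}\mathcal{NP}$, and asked whether $G_n$ is polyhedral.

Our subject is the number of inequalities needed for a given accuracy. Call a polyhedron $P$ an *$\varepsilon$-approximation* of a convex set $Q\ni I$ if
$$Q\subseteq P\subseteq I+(1+\varepsilon)(Q-I).$$
For max-cut, this allows a relative error of $\varepsilon$ in the amount by which the bound exceeds half the total edge weight. Let $N_n(\varepsilon)$ be the least number of facets of an $\varepsilon$-approximation of $G_n$. Dudley's theorem for general convex bodies [6] bounds $N_n(\varepsilon)$ by a power of $1/\varepsilon$ with exponent about $n^2/4$. We prove that, for every sufficiently large fixed $n$,
$$N_n(\varepsilon)=\Theta\big(\varepsilon^{-(n-3)/2}\big)\qquad(\varepsilon\to0). \tag{1}$$
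The constants depend on $n$, and we do not compute the order from which the lower bound applies. Up to scaling, the vectors $b$ have $n-1$ degrees of freedom. The reason for (1) is that exactly two of them can be dispensed with.

Section 2 describes the inequalities that can be tight on $G_n$. Section 3 derives the upper bounds and the conic formulation from the theorem of Letchford and Sørensen. Section 4 contains the main construction. In Sect. 5 we deduce (1), the error caused by bounding the gap, and a consequence for binary psd polytopes. Section 6 concludes.

## 2 The gap relaxation

We first split the gap inequalities into finitely many convex families (Sect. 2.1), and then restrict those that can be tight (Sect. 2.2). Throughout, $n\ge3$.

### 2.1 Cells and roots

Let $\mathcal B=\{b\in\mathbb R^n:\gamma(b)\ge1\}$. By homogeneity and continuity, $X\in G_n$ if and only if $X[b]\ge1$ for all $b\in\mathcal B$. A *root* of $b\in\mathcal B$ is a point $x\in\{\pm1\}^n$ with $b\cdot x=1$.

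Fixing the signs of all the numbers $b\cdot x$ partitions $\mathcal B$ into finitely many full-dimensional rational polyhedra, called *cells*. A cell has the form
$$C=\{b: b\cdot x\ge1\ \ (x\in C^+)\},$$
where $C^+$ contains one point from each antipodal pair of the cube. The cells containing the vectors $\pm e_i$ are called *trivial*.

For psd $X$, let $\varphi(X)$ be the infimum of $X[b]$ over the non-trivial cells. For positive definite $X$ the infimum is attained. Being concave, $\varphi$ is continuous on the positive definite matrices.

**Lemma 1** *A psd matrix $X$ with unit diagonal satisfies $X[b]\ge1$ on every trivial cell. It therefore belongs to $G_n$ if and only if $\varphi(X)\ge1$. Moreover, $\varphi(I)>1$.*

*Proof* The vector $Xe_i$ is a convex combination of cube points with $x_i=1$. If $b$ is in the cell of $e_i$, then $b^TXe_i\ge1$, and Cauchy–Schwarz gives $X[b]\ge1$.

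Next, $\|b\|^2$ is the average of $(b\cdot x)^2$ over the cube. For $b\in\mathcal B$ this is at least one. Equality makes $(b\cdot x)^2$ constant, which forces $b=\pm e_i$. □

### 2.2 Active vectors

Suppose that $X$ is positive definite and $b$ minimises $X[\cdot]$ over a cell. The optimality conditions express $Xb$ as a non-negative combination of roots of $b$. Taking the inner product with $b$ identifies the sum of the multipliers, so
$$Xb=X[b]\,y\quad\text{for some convex combination } y \text{ of roots of } b. \tag{2}$$

Call $b\in\mathcal B\setminus\{\pm e_1,\dots,\pm e_n\}$ *active* if $X[b]=1$ for some positive definite $X\in G_n$.

**Lemma 2** *An active vector has three linearly independent roots.*

*Proof* By (2), $y=Xb$ is a convex combination of roots. Since $X[b]=X[e_i]=1$ and $b\ne\pm e_i$, strict Cauchy–Schwarz gives $|y_i|<1$ for every $i$. One root cannot achieve this. Two could do so only if they were antipodal, which is impossible. Finally, three distinct cube points are affinely independent, and the roots lie on a hyperplane that misses the origin. □

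Every $X\in R_n$ is psd, as one sees by letting $t\to\infty$ in $X[e_1+2tb]\ge1$ with $t$ and $b$ integral. Decompose the finitely many vertices of $R_n$ into psd matrices of rank one. This gives vectors $u^1,\dots,u^\ell$, depending only on $n$, such that every $X\in R_n$ can be written as
$$X=\sum_{j=1}^{\ell}\lambda_j u^j(u^j)^T,\qquad\lambda\ge0. \tag{3}$$

**Lemma 3** *For fixed $n$, the active vectors form a bounded set.*

*Proof* Let $X$ witness that $b$ is active. Then $b$ minimises $X[\cdot]$ over the affine hull of the smallest face of its cell that contains it. There are finitely many such affine spaces. For each of positive dimension, fix a parametrisation $b^0+Dt$, where $D$ has full column rank.

Let $H$ have rows $(u^j)^TD$, let $h_j=-u^j\cdot b^0$, and let $\Lambda=\operatorname{Diag}(\lambda)$ with $\lambda$ as in (3). The minimiser is given by $t=(H^T\Lambda H)^{-1}H^T\Lambda h$.

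We now use a known property of least squares [3]. By Cramer's rule and the Cauchy–Binet formula, $t$ is a convex combination of the points $H_J^{-1}h_J$. Here $J$ ranges over the row bases of $H$, and the weights are proportional to $\det(H_J)^2\prod_{j\in J}\lambda_j$. These finitely many points do not depend on $X$. □

## 3 Finite descriptions and upper bounds

This section gives two exact extensions of the result in [12], followed by the upper bound in (1).

### 3.1 Two finite descriptions

Let $G_n^k$ consist of the matrices in $R_n$ that satisfy every gap inequality with $b\in\mathbb Z^n$ and $\gamma(b)\le k$. The next proof uses Dickson's lemma, as Averkov [1] did for other cutting-plane closures.

**Proposition 1** *For every positive integer $k$, the set $G_n^k$ is a polytope.*

*Proof* The vertices $X^1,\dots,X^s$ of $R_n$ are rational and psd. Let $\Delta$ be a common denominator of their entries, and assign to $b\in\mathbb Z^n$ the non-negative integer vector $\Delta(X^1[b],\dots,X^s[b])$.

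For each fixed value of $\gamma(b)$, the assigned vectors have finitely many minimal elements, by Dickson's lemma. On $R_n$, one inequality for each minimal element implies all the inequalities with that gap. □

**Proposition 2** *The set $G_n$ is the projection of a set defined by finitely many linear and second-order cone constraints.*

*Proof* We claim that a matrix $X\in R_n$ lies in $G_n$ if and only if, for each cell $C$, there is $y\in\operatorname{conv}C^+$ with $X\succeq yy^T$. Sufficiency holds because $X[b]\ge(y\cdot b)^2\ge1$ on $C$. For positive definite $X$, necessity follows from (2) and Cauchy–Schwarz. For singular $X$, apply this to $(1-t)X+tI$ and let $t\to0$.

If $X=LL^T$, then $X\succeq yy^T$ holds exactly when $y=Lz$ with $\|z\|\le1$. Given (3), this is equivalent to the existence of $s$ and $t\ge0$ with
$$y=\sum_j s_ju^j,\qquad s_j^2\le\lambda_jt_j\quad(1\le j\le\ell),\qquad\sum_jt_j\le1 .$$
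These are linear and rotated second-order cone constraints. □

The last step is the usual reformulation of a matrix-fractional constraint [13].

### 3.2 Polyhedral approximation

**Proposition 3** *Fix $n\ge3$. For every large integer $q$, there are $O(q^{n-3})$ gap inequalities, each with gap $O(q)$, whose addition to $R_n$ gives an $O(q^{-2})$-approximation of $G_n$.*

*Proof* By Lemma 3, some rational box contains all active vectors. Intersect it with each face of dimension at most $n-3$ of each non-trivial cell. Triangulate the resulting polytopes without adding vertices, and let $\Delta$ be a common denominator of their vertices.

Let $\Gamma$ consist of the points of these simplices whose barycentric coordinates are multiples of $1/q$. Then $|\Gamma|=O(q^{n-3})$. Each $c\in\Gamma$ has a root, so $q\Delta c$ is an integer vector with gap $q\Delta$. We add the inequalities $X[c]\ge1$ for $c\in\Gamma$.

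Suppose that $X\in R_n\setminus G_n$ satisfies them. Let $t>0$ be the least number for which $X'=(1-t)X+tI$ lies in $G_n$. Then $X'$ is positive definite and $\varphi(X')=1$. Let $b$ attain this minimum.

By Lemma 2, the roots of $b$ define a face of its cell of dimension at most $n-3$. That face contains a point $c\in\Gamma$ with $\|c-b\|=O(1/q)$. Every root of $b$ is a root of $c$, so (2) gives $(c-b)^TX'b=0$. Hence
$$1+t(\varphi(I)-1)\le X'[c]=1+X'[c-b]\le1+n\|c-b\|^2 .$$
Thus $t=O(q^{-2})$. Since $X=I+(X'-I)/(1-t)$, the result follows. □

## 4 Active vectors with only three roots

We now show that Lemma 2 is best possible for large $n$. Section 4.1 constructs an integer vector $a$ for which the convex hull of the roots has a triangular face. Section 4.2 shows that $a$ also has many roots that resemble random points centred on this triangle. Section 4.3 uses them to verify all gap inequalities for a suitable matrix. In this section only, asymptotic notation refers to $n\to\infty$.

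### 4.1 A subset-sum construction

Let $m=\lfloor n/4\rfloor$. Partition $\{1,\dots,n\}$ into sets $A_1,A_2,A_3$ of size $m$ and a set $K$ with $m\le|K|\le m+3$. Put $A=A_1\cup A_2\cup A_3$.

Let $x^1,x^2,x^3$ be the cube points whose sets of negative coordinates are $A_1$, $A_2$ and $A_3\cup K$, respectively. Their average is $\bar x=\frac13\mathbf 1$. For any cube point $x$, let $S(x)$ be its set of negative coordinates, and let $U(x)=S(x)\cap A$. We write $v(S)$ for $\sum_{i\in S}v_i$.

Let $\pi$ be the product distribution on the cube with mean $\bar x$. Each coordinate has variance $8/9$, and
$$\pi\big(U(x)=U\big)=(4/27)^m\,2^{m-|U|}. \tag{4}$$

Call $U\subseteq A$ *good* if $m+n^{1/4}\le|U|<3m/2$ and $\emptyset\ne U\cap A_k\ne A_k$ for each $k$. By the central limit theorem, $U(x)$ is good with probability tending to $1/2$. Let $\nu$ be $\pi$ conditioned on this event, so that $\nu\le3\pi$ for large $n$.

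Choose a prime $p$ with $4(27/4)^m\le p\le8(27/4)^m$. The next lemma uses the hashing property of random subset sums (cf. [9]).

**Lemma 4** *For large $n$ there is $r\in\mathbb Z_p^A$, with $r(A_1)=r(A_2)=r(A_3)=1$, such that:*

*(a) the only sets $U\subseteq A$ with $|U|\le m$ and $r(U)=1$ are $A_1,A_2,A_3$;*

*(b) the distribution $\mu$ obtained by conditioning $\nu$ on $r(U(x))=1$ is well defined, and the expectations under $\mu$ and $\nu$ of any monomial of degree at most $\log n$ differ by at most $2^{-n^{1/4}/5}$.*

*Proof* Choose $r$ uniformly subject to the three equations. If $U$ is not a union of some of the $A_k$, then $r(U)$ is uniform. By (4), at most $(27/4)^m$ sets have size at most $m$. So (a) fails with probability at most $1/4$.

Next, $r(U)$ and $r(U')$ are independent for distinct good sets $U$ and $U'$. Otherwise we would have $\mathbf 1_{U'}=\alpha\mathbf 1_U+\sum_kc_k\mathbf 1_{A_k}$ over $\mathbb Z_p$. Both indicators take both values on every $A_k$, so this forces $U'=U$ or $U'=A\setminus U$. The latter set is too large to be good.

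For $J\subseteq A$, define
$$T_J=p\sum_{U\text{ good},\ r(U)=1}\nu\big(U(x)=U\big)\,(-1)^{|J\cap U|}.$$
Its mean is $\mathbb E_\nu\prod_{j\in J}x_j$. By pairwise independence and (4), its variance is at most
$$p\,\max_U\nu\big(U(x)=U\big)\le24\cdot2^{-n^{1/4}}.$$

There are at most $(n+1)^{\log n}$ sets $J$ with $|J|\le\log n$. By Chebyshev's inequality, with probability $1-o(1)$ all the corresponding $T_J$ are within $2^{-n^{1/4}/4}$ of their means.

Now $\mathbb E_\mu\prod_{j\in J}x_j=T_J/T_\emptyset$. The coordinates in $K$ are independent of those in $A$, and have the same law under $\mu$ and $\nu$. This proves (b). □

Fix such an $r$. Set $a_i=-p$ for $i\in K$. For $i\in A$, choose integers $a_i\equiv r_i\pmod p$ with $|a_i|\le3p$ and
$$a(A_1)=a(A_2)=a(A_3\cup K)=1 .$$
This is possible: starting from representatives in $[0,p)$, each sum needs a correction of at most $2m$ multiples of $p$, and these can be spread over its $m$ entries in $A$.

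Since $a\cdot x=3-2a(S(x))$ is odd, $a$ belongs to $\mathcal B$. The points $x^1,x^2,x^3$ are roots of $a$, and $a\cdot\bar x=1$. From now on, $C$ is the cell of $a$, and
$$F=\{b\in C: b\cdot x^1=b\cdot x^2=b\cdot x^3=1\}.$$

**Lemma 5** *The face $F$ has dimension $n-3$. The only roots of its relative interior points are $x^1,x^2,x^3$.*

*Proof* Let $x$ be a root of $a$, so that $a(S(x))=1$ and $r(U(x))=1$. If $|U(x)|\le m$, then $U(x)=A_k$ for some $k$. The equation $a(S(x))=1$ then forces $x=x^k$.

Put $h=ma-\mathbf 1_A$. On the roots of $a$ we have $h\cdot x=2(|U(x)|-m)$. This is zero at the three points $x^k$ and positive at all other roots. For small $t>0$, therefore, $a+th$ belongs to $C$ and has exactly these three linearly independent roots. □

### 4.2 The distribution of the roots

Let $\hat a=a/\|a\|$, and let $\Pi$ be the orthogonal projection onto $a^\perp$. We have
$$p\sqrt m\le\|a\|\le3p\sqrt n,\qquad\|\hat a\|_\infty=O(n^{-1/2}).$$

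**Lemma 6** *Let $n$ run through an infinite sequence. For each $n$, take an index $i$ and a function $f(x)=c+w\cdot(x-\bar x)$, where $w\perp a$ and $|c|,\|w\|$ are bounded independently of $n$. Then there are a subsequence, a random pair $(\xi,Y)$ and a real number $\lambda$ such that:*

*(a) under $\pi$, the pair $(x_i,f(x))$ converges in law and in all moments to $(\xi,Y+\lambda\zeta)$, where $\zeta\sim N(0,8/9)$ is independent of $(\xi,Y)$;*

*(b) for each $(\sigma,t)$ in the support of $(\xi,Y)$ and each $s\ge0$, there are roots $x$ of $a$, one for each large $n$ in the subsequence, with $x_i=\sigma$ and $f(x)\to t+\lambda s$.*

*Proof* The entries of $\Pi\mathbf 1_A$ are $O(1)$. Since $a\cdot\mathbf 1=3$, their sum is $3m-o(1)$, so $\|\Pi\mathbf 1_A\|\ge\sqrt n/2$. Thus the unit vector $g=-\Pi\mathbf 1_A/\|\Pi\mathbf 1_A\|$ has entries $O(n^{-1/2})$.

Write $w=w'+\lambda_ng$ with $w'\perp g$, and consider
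$$Z_n=\big(x_i,\ \ c+w'\cdot(x-\bar x),\ \ g\cdot(x-\bar x),\ \ \hat a\cdot(x-\bar x)\big).$$
By Hoeffding's inequality, these vectors are uniformly sub-Gaussian under $\pi$, and hence under $\nu$. Pass to a subsequence on which $\lambda_n\to\lambda$ and the first two coordinates converge in law under $\pi$, say to $(\xi,Y)$.

We claim that $Z_n$ converges under $\pi$ to $(\xi,Y,\zeta,\zeta')$, where $\zeta$ and $\zeta'$ are $N(0,8/9)$ variables independent of each other and of $(\xi,Y)$. For fixed real $s_1,\dots,s_4$, put $u=s_1e_i+s_2w'$ and $v=s_3g+s_4\hat a$. Then $\|u\|=O(1)$, $\|v\|_\infty\to0$ and $u\cdot v\to0$. Let $\psi$ be the characteristic function of $x_1-\frac13$. It suffices to show that
$$\prod_j\psi(u_j+v_j)=e^{-4\|v\|^2/9}\prod_j\psi(u_j)+o(1).$$
Fix a small $\eta>0$. There are $O(\eta^{-2})$ indices with $|u_j|>\eta$, and replacing $v_j$ by zero at these indices costs $o(1)$. At the other indices, the expansion $\log\psi(z)=-4z^2/9+O(|z|^3)$ gives the formula with error $O(\eta)+o(1)$. Letting $\eta\to0$ proves the claim. With the sub-Gaussian bound, this gives (a).

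For (b), first take $s>0$ and $0<\delta<\min\{s/6,1/2\}$. Let $B_\delta$ be the closed box of radius $\delta$ about $(\sigma,t,s,0)$. By the claim, $\liminf\pi(Z_n\in B_\delta)>0$. When $Z_n\in B_\delta$, we have
$$2(|U(x)|-m)=\|\Pi\mathbf 1_A\|\;g\cdot(x-\bar x)-(\hat a\cdot\mathbf 1_A)\;\hat a\cdot(x-\bar x)\ge s\sqrt n/4 .$$
The other requirements for $U(x)$ to be good hold with $\pi$-probability $1-o(1)$. Hence $\liminf\nu(Z_n\in B_\delta)>0$.

Each fixed mixed moment of $Z_n$ is the expectation of a polynomial of bounded degree whose coefficients have absolute sum $n^{O(1)}$. By Lemma 4(b), its values under $\mu$ and $\nu$ differ by $o(1)$. Every subsequential limit law under $\nu$ is sub-Gaussian, and so is determined by its moments. It is therefore also the limit under $\mu$ along that subsequence. It follows that
$$\liminf\mu(Z_n\in B_{2\delta})>0 .$$

With $\mu$-probability $1-o(1)$, at least $m/4$ coordinates in $K$ have each sign. For large $n$, choose a point $x$ in the support of $\mu$ that has this property and has $Z_n\in B_{2\delta}$. The number
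$$a\cdot x-1=2\big(1-a(S(x))\big)$$
is a multiple of $2p$, and its absolute value is at most $6\delta p\sqrt n$. Flipping a coordinate in $K$ changes it by $\pm2p$. So at most $3\delta\sqrt n$ flips, all in the same direction, turn $x$ into a root.

At most $m/8$ indices satisfy $|w_j|>\|w\|\sqrt{8/m}$. We can avoid these indices and $i$, and then the flips change $f$ by $O(\delta)$. The resulting root has $x_i=\sigma$ and $f(x)=t+\lambda s+O(\delta)+o(1)$.

Letting $\delta$ tend to zero sufficiently slowly proves (b) for $s>0$. Letting $s$ do so as well gives the case $s=0$. □

### 4.3 A family of matrices

For $b\ne0$, let $\Pi_b$ be the orthogonal projection onto $b^\perp$. Consider the equations
$$\sum_j(\Pi_b)_{ij}^2\,d_j=8/9\qquad(1\le i\le n).$$
At $b=a$, the coefficient matrix differs from $I$ by $O(1/n)$ in the maximum row-sum norm. So there is a unique solution, and it satisfies $d_j=8/9+O(1/n)$. For fixed large $n$, the solution $d(b)$ is positive and continuous near $a$.

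For $b\in F$ near $a$, define
$$W_b=\bar x\bar x^T+\Pi_b\operatorname{Diag}(d(b))\Pi_b,\qquad X_b=\frac16\sum_{k=1}^3x^k(x^k)^T+\frac12W_b .$$
Both matrices have unit diagonal. Both are positive definite, because $b\cdot\bar x=1$. Moreover,
$$X_bb=\bar x,\qquad X_b[b]=1. \tag{5}$$

**Proposition 4** *For all sufficiently large $n$, we have $X_a[b]>1$ for every $b\in\mathcal B$ other than $\pm a,\pm e_1,\dots,\pm e_n$.*

*Proof* Write $W=W_a$. For $v\in\mathbb R^n$, put
$$f_v(x)=v\cdot\bar x+(\Pi v)\cdot(x-\bar x).$$
Then $f_v(x)=v\cdot x$ whenever $x$ is a root of $a$. Also,
$$\mathbb E_\pi f_v^2=(v\cdot\bar x)^2+\tfrac89\|\Pi v\|^2=(1+O(1/n))\,W[v]. \tag{6}$$

Suppose that a counterexample $b$ exists for infinitely many $n$. Since $|b\cdot x^k|\ge1$, we have
$$W[b]\le2-\tfrac13\sum_k(b\cdot x^k)^2\le1. \tag{7}$$
If the three numbers $b\cdot x^k$ had the same sign, then $|b\cdot\bar x|\ge1$. By (7), this would force $\Pi b=0$ and $b=\pm a$. So both signs occur.

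We first show that $b$ is close to a unit coordinate vector in the norm defined by $W$. This step is a form of the Friedgut–Kalai–Naor phenomenon [7], which we prove directly.

Apply Lemma 6 to $f_b$, with any index. Since $|f_b|\ge1$ on the roots of $a$, part (b) with $s=0$ gives $|Y|\ge1$ almost surely. By (6) and (7),
$$\mathbb EY^2+\tfrac89\lambda^2=\lim W[b]\le1 .$$
Hence $\lambda=0$, $Y\in\{\pm1\}$ and $W[b]\to1$. Now (7) gives $|b\cdot x^k|\to1$ for each $k$. After passing to a subsequence and possibly negating $b$, we have $b\cdot\bar x\to1/3$.

Thus $Y$ has the same law as a coordinate under $\pi$. Its second and third central moments, $8/9$ and $-16/27$, are non-zero. Comparing them with those of $f_b$ shows that $w=\Pi b$ satisfies
$$\sum_jw_j^2\to1,\qquad\sum_jw_j^3\to1 .$$
Consequently $\max_jw_j\to1$, and $\|w-e_i\|\to0$ for a suitable index $i=i(n)$. Also $(b-e_i)\cdot\bar x\to0$ and $\|\Pi e_i-e_i\|\to0$. Since $b\ne e_i$, we can write
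$$b=e_i+\rho v,\qquad W[v]=1,\qquad0<\rho\to0 .$$

It remains to rule out this small perturbation. Apply Lemma 6 again, now to $f_v$ and this index $i$, and reuse the names $\xi,Y,\lambda$. On the roots of $a$ we have $|x_i+\rho f_v(x)|\ge1$. As $\rho\to0$, part (b) implies that
$$\sigma(t+\lambda s)\ge0$$
for every $(\sigma,t)$ in the support of $(\xi,Y)$ and every $s\ge0$. Both values of $\sigma$ occur, so $\lambda=0$. Hence $\xi Y=|Y|$ almost surely, while $\mathbb EY^2=1$ by (6). Therefore
$$e_i^TWv=\tfrac13\,v\cdot\bar x+\tfrac89(\Pi v)_i+o(1)=\mathbb E_\pi[x_if_v]+o(1)\longrightarrow\mathbb E|Y|>0 .$$
For large $n$ in the subsequence, $W[b]=1+2\rho\,e_i^TWv+\rho^2>1$. This contradicts (7). □

## 5 Consequences of the construction

Fix $n$ large enough for the results of Sect. 4 to hold. Constants may again depend on $n$. We treat in turn the active vectors, the number of facets, bounded gaps and binary psd polytopes.

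### 5.1 The dimension of the active set

**Proposition 5** *There are a neighbourhood $F'$ of $a$ in $F$ and constants $\kappa,\eta>0$ such that every $b\in F'$ satisfies $\|b\|>1$, $X_b\succeq\kappa I$, and*
$$X_b[c]\ge1+\kappa\|c-b\|^2\qquad(c\in C), \tag{8}$$
$$X_b[c]\ge1+\eta\qquad(c\text{ in a non-trivial cell other than }\pm C). \tag{9}$$
*In particular, $X_b\in G_n$.*

*Proof* The union of the cells in (9) is closed, and $X_a$ is positive definite. By Proposition 4, the minimum of $X_a[\cdot]$ over this union exceeds one. As $b\to a$, we have $X_b\succeq(1-o(1))X_a$. This gives $F'$, $\kappa$ and (9).

For $c\in C$ we have $c\cdot\bar x\ge1=b\cdot\bar x$. By (5),
$$X_b[c]=1+2(c-b)\cdot\bar x+X_b[c-b],$$
which gives (8). Lemma 1 now shows that $X_b\in G_n$. □

Combining this with Lemmas 2, 3 and 5, we obtain the following.

**Corollary 1** *For every $n\ge3$, the active vectors lie in finitely many polytopes of dimension at most $n-3$. For all sufficiently large $n$, they include an $(n-3)$-dimensional ball of vectors with exactly three roots each.*

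### 5.2 The number of facets

For $b\in F'$, push $X_b$ outwards to
$$X_b^\varepsilon=I+(1+2\varepsilon)(X_b-I).$$
This matrix has unit diagonal, and
$$X_b^\varepsilon\succeq(1-2\varepsilon/\kappa)X_b,\qquad X_b^\varepsilon[b]=1-2\varepsilon(\|b\|^2-1). \tag{10}$$
We use these matrices in the manner of a hiding set [10].

**Proposition 6** *Fix $n$ sufficiently large. Let $Q\supseteq G_n$ be a convex set on which $X[b]\ge1$ holds for all $b\in F$. Then every $\varepsilon$-approximation of $Q$ has $\Omega(\varepsilon^{-(n-3)/2})$ facets as $\varepsilon\to0$.*

*Proof* Let $P$ be such an approximation. Every $X\in P$ satisfies $X[b]\ge1-\varepsilon(\|b\|^2-1)$ for $b\in F'$. By (10), $X_b^\varepsilon\notin P$.

Take $b,b'\in F'$, and let $X$ be the midpoint of $X_b^\varepsilon$ and $X_{b'}^\varepsilon$. For small $\varepsilon$ it is psd, and (8)–(10) give
$$\varphi(X)\ge(1-2\varepsilon/\kappa)\big(1+\min\{\eta,\ \kappa\|b-b'\|^2/4\}\big).$$
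Hence there is a constant $L$ such that, for small $\varepsilon$, the condition $\|b-b'\|\ge L\sqrt\varepsilon$ implies $X\in G_n\subseteq P$. In that case, no facet inequality of $P$ is violated by both $X_b^\varepsilon$ and $X_{b'}^\varepsilon$.

By Lemma 5, $F'$ contains $\Omega(\varepsilon^{-(n-3)/2})$ points at mutual distance at least $L\sqrt\varepsilon$. Each requires its own facet. □

Taking $Q=G_n$, and taking $q$ of order $\varepsilon^{-1/2}$ in Proposition 3, gives the main result.

**Corollary 2** *For every sufficiently large fixed $n$, we have $N_n(\varepsilon)=\Theta(\varepsilon^{-(n-3)/2})$ as $\varepsilon\to0$.*

### 5.3 The cost of bounding the gap

**Proposition 7** *Fix $n$ sufficiently large. As $k\to\infty$, the least $\varepsilon$ for which $G_n^k$ is an $\varepsilon$-approximation of $G_n$ is $\Theta(k^{-2})$.*

*Proof* Proposition 3 gives the upper bound.

For the lower bound, let $k$ be large and choose $b\in F'$ with $\|b-a\|=1/(2k)$. Each defining inequality of $G_n^k$ with positive right-hand side can be written as $X[c]\ge1$, where $c\in\mathcal B$ and $jc$ is integral for some integer $1\le j\le k$.

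Since $a$ is integral, either $c=a$ or $\|c-a\|\ge1/k$. In both cases $\|c-b\|\ge1/(2k)$, and the same holds for $-c$. By (8) and (9), $X_b[c]\ge1+\kappa/(4k^2)$ whenever $c$ lies in a non-trivial cell.

Put $\varepsilon=\kappa^2/(16k^2)$. By (10), $X_b^\varepsilon$ is psd and satisfies all these inequalities. Lemma 1 covers the trivial cells. So $X_b^\varepsilon\in G_n^k$. As in the previous proof, it lies outside $I+(1+\varepsilon)(G_n-I)$. □

### 5.4 Binary psd polytopes

A binary psd matrix $M$ of order $d$ is a sum of matrices $zz^T$ with $z\in\{0,1\}^d$ [12, Proposition 1]. It therefore satisfies
$$\beta^TM\beta\ge\beta^T\operatorname{diag}(M) \tag{11}$$
for every $\beta\in\mathbb R^d$ that has no subset sum in the open interval $(0,1)$.

For integral $\beta$, these are the hypermetric correlation inequalities considered in [12], and finitely many of them suffice [5]. Let $Q_d$ be the relaxation defined by (11) for all admissible real $\beta$, together with the bounds $M_{ii}\le1$.

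**Corollary 3** *For every sufficiently large fixed $d$, any polyhedron lying between $Q_d$ and its $(1+\varepsilon)$-dilate about $(I+\mathbf 1\mathbf 1^T)/4$ has $\Omega(\varepsilon^{-(d-2)/2})$ facets as $\varepsilon\to0$.*

*Proof* Let $n=d+1$, and change coordinate signs so that $x^1=\mathbf 1$. This preserves $G_n$ and $I$, and makes every $b\in F$ have coordinate sum one.

The covariance map $M_{ij}=(1-X_{in}-X_{jn}+X_{ij})/4$ is an affine bijection taking $I$ to the stated centre. If $b$ has coordinate sum one and $\beta=(b_1,\dots,b_d)$, then
$$X[b]-1=4\big(\beta^TM\beta-\beta^T\operatorname{diag}(M)\big).$$
Moreover, $b\in\mathcal B$ exactly when $\beta$ is admissible. Proposition 6 therefore applies to the preimage of $Q_d$. □

## 6 Conclusions

The finite description of Letchford and Sørensen survives the addition of all inequalities of bounded gap. It extends to all gap inequalities if auxiliary variables and second-order cone constraints are allowed. With linear inequalities in the original variables, and for large fixed $n$, the best outer approximation of $G_n$ has size $\Theta(\varepsilon^{-(n-3)/2})$.

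The compactness argument in Proposition 4 gives no explicit threshold for $n$. It would be interesting to find the smallest order with an active vector having only three roots, and to determine how the constants in (1) grow with $n$.
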